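**Article**

Claude

*Autonomous unpublished manuscript*

# Counting Steps: A Short Proof of the Chamfer Distance Formula of the Generalized BCC Lattice

**Abstract:** The $m$-dimensional body-centered cubic (BCC) grid has two kinds of steps, axial and diagonal. Kovács, Nagy, Stomfai, Turgay and Vizvári determined its shortest paths when each kind has a fixed positive weight. Their proof applies the optimality test of the simplex method to a family of bases, and then a Gomory cut. This note derives their distance formula from one counting inequality for the partial sums of the coordinates. The same few lines cover every dimension $m\ge2$, every pair of positive weights and every grid point. They also recover the optimal bases that those authors found for the linear programming relaxation. No determinant, inverse matrix or theorem of optimization is needed.

**Keywords:** digital geometry; BCC grid; chamfer distances; shortest paths; integer programming

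## 1. Introduction

Distances on a grid are often measured along paths of neighboring points [1]. If the steps are weighted according to their type, one obtains the chamfer distances, which are a standard tool of image processing [2]. A closed formula for such a distance makes a graph search unnecessary. The grid considered here is the body-centered cubic (BCC) grid in arbitrary dimension.

Several works deal with path-based distances on this grid. Mann et al. [3] give formulae for the number of steps in three-dimensional lattices, including the BCC lattice. Strand and Nagy [4] study path-based distances on its higher-dimensional versions. Fouard, Strand and Borgefors [5] compute weighted distances on general lattices, provided that the steps can be organized into cones generated by lattice bases and that an associated polytope is convex. Kovács, Nagy, Stomfai, Turgay and Vizvári apply operations research to dimensions two and three in [6], and to arbitrary dimension in [7].

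The closest earlier work is [7]. It finds optimal bases of the linear programming relaxation (Theorem 3 there) and obtains the distance for all positive weights (Theorems 4 and 5 and Corollary 1 there). The proof computes the determinants and inverses of $m+1$ basis matrices and checks the reduced costs of the columns case by case. When the optimum is fractional, a Gomory cut is added and the check is repeated for the enlarged problem.

The formula, the optimal paths and the bases below are those of [7]. The contribution of this note is a shorter proof. It records only two numbers about a path, namely how many steps of each kind it has, and optimality then follows from the sign of one product. Counting steps by type is a customary device in digital geometry, and no priority is claimed for it. (The full text of [4] was not available for comparison.) Remark 1 identifies the other related ideas. The proofs use no result from the literature.

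Section 2 describes the grid. Section 3 contains the complete proof of the distance formula. Section 4 applies the same calculation to the linear programming relaxation, and Section 5 concludes the note.

## 2. The Generalized BCC Grid and Its Steps

Let $m\ge2$. The grid $\mathbb B^m$ consists of the points of $\mathbb Z^m$ whose coordinates are all even or all odd. Let $e_1,\dots,e_m$ be the unit vectors. The permitted steps are

- the *axial* steps $\pm2e_i$, each of weight $u>0$;
- the *diagonal* steps $(\pm1,\dots,\pm1)$, with all choices of signs, each of weight $w>0$.

A path with $s$ axial and $t$ diagonal steps has *length* $us+wt$. The *distance* of two points is the least length of a path joining them.

Translations by grid vectors, permutations of the coordinates and changes of their signs preserve the distance. Hence, it suffices to find the distance $d(p)$ from the origin to a point $p\in\mathbb B^m$ with

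$$p_1\ge p_2\ge\dots\ge p_m\ge0. \tag{1}$$

These inequalities are assumed to be strict in [7], but this is not needed here. We append one more term to the sequence:

$$p_{m+1}=\begin{cases}0&\text{if the coordinates of }p\text{ are even},\\ 1&\text{if they are odd}.\end{cases} \tag{2}$$

Then $p_1,\dots,p_{m+1}$ is a non-increasing sequence of non-negative integers of the same parity. Empty sums are zero throughout.

## 3. The Minimal Paths

Table 1 shows the result in four dimensions. In each row, the number of diagonal steps is a single term $p_{r+1}$ of the sequence, and the index $r$ depends only on the weights. The same holds in every dimension.

**Table 1.** The distances for $m=4$ under (1), where $p_5\in\{0,1\}$ is given by (2).

| $r$ | Weights | $d(p)$ |
|---|---|---|
| 0 | $2w\le u$ | $wp_1$ |
| 1 | $u\le2w\le2u$ | $\frac u2(p_1-p_2)+wp_2$ |
| 2 | $2u\le2w\le3u$ | $\frac u2(p_1+p_2-2p_3)+wp_3$ |
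| 3 | $3u\le2w\le4u$ | $\frac u2(p_1+p_2+p_3-3p_4)+wp_4$ |
| 4 | $4u\le2w$ | $\frac u2(p_1+p_2+p_3+p_4-4p_5)+wp_5$ |

In general, let $r\in\{0,1,\dots,m\}$ satisfy

$$ru\le2w,\qquad\text{and}\qquad 2w\le(r+1)u\ \text{ if } r<m. \tag{3}$$

Such an index exists for all positive weights, for example $r=\min\{m,\lfloor2w/u\rfloor\}$.

**Theorem 1.** *Let $p\in\mathbb B^m$ satisfy (1), let $p_{m+1}$ be given by (2), and let $r$ satisfy (3). Then*

$$d(p)=u\sigma+wq,\qquad\text{where}\quad q=p_{r+1},\quad \sigma=\sum_{i=1}^r\frac{p_i-q}{2}. \tag{4}$$

**Proof.** First, a path of this length is constructed. If $r<i\le m$, then $0\le p_i\le q$ and $p_i\equiv q \pmod 2$, so $p_i$ is a sum of $q$ terms $\pm1$. The signs in different coordinates can be chosen independently. Thus, $q$ diagonal steps lead from the origin to $(q,\dots,q,p_{r+1},\dots,p_m)$. Taking the step $2e_i$ exactly $(p_i-q)/2$ times for each $i\le r$, we arrive at $p$ after $\sigma$ axial steps.

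Now consider any path from the origin to $p$, with $s$ axial and $t$ diagonal steps. An axial step increases the sum of the first $j$ coordinates by at most $2$, and a diagonal step increases it by at most $j$. Hence,

$$2s+jt\ \ge\ p_1+\dots+p_j,\qquad j=0,1,\dots,m. \tag{5}$$

The right-hand side equals $2\sigma+jq$ for $j=r$, and also for $j=r+1$ if $r<m$. For these values of $j$ we get $s-\sigma\ge-\frac j2(t-q)$, and therefore

$$(us+wt)-(u\sigma+wq)\ \ge\ \Bigl(w-\frac{ju}{2}\Bigr)(t-q). \tag{6}$$

If $t\ge q$, take $j=r$. By (3), both factors on the right are non-negative. This case always applies when $r=m$, because axial steps preserve parity and so $t\ge p_{m+1}$. If $t<q$, then $r<m$ and we take $j=r+1$. By (3), both factors are non-positive. In either case, the length of the path is at least $u\sigma+wq$. $\square$

The form of the result stated in [7] is obtained by substitution.

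**Corollary 1.** *Let $p\in\mathbb B^m$ satisfy (1). If $k\in\{1,\dots,m\}$ and $\frac{(m-k)u}{2}\le w\le\frac{(m-k+1)u}{2}$, then*

$$d(p)=\frac u2\Bigl(\sum_{i=1}^{m-k}p_i-(m-k)p_{m-k+1}\Bigr)+wp_{m-k+1}.$$

*If $w\ge\frac{mu}{2}$, then*

$$d(p)=\begin{cases}\dfrac u2\displaystyle\sum_{i=1}^mp_i&\text{if the coordinates of }p\text{ are even},\\[3mm] \dfrac u2\displaystyle\sum_{i=1}^mp_i-\dfrac{mu}{2}+w&\text{if they are odd}.\end{cases}$$

**Proof.** Apply Theorem 1 with $r=m-k$ and with $r=m$, respectively. $\square$

In the last case, the constructed path consists of one step $(1,\dots,1)$ and $(p_i-1)/2$ steps $2e_i$ for each $i$. This is the optimal solution given in Theorem 5 of [7].

**Remark 1.** The lower bound is an elementary instance of weak duality. For $r<m$, add the inequalities (5) for $j=r$ and $j=r+1$ with the multipliers $\frac{(r+1)u}{2}-w$ and $w-\frac{ru}{2}$. The resulting coefficients of $p_1,\dots,p_m$ form the vector in formula (28) of [7], which is computed there from an inverse matrix. The observation that an odd target requires a diagonal step also appears in [7], where it is identified with the Gomory cut. Finally, $q$ plays the role of the threshold in a known identity: the sum of the $k$ largest of the numbers $p_1,\dots,p_m$ is the minimum over real $t$ of $kt+\sum_{i=1}^m\max\{p_i-t,0\}$; see Ogryczak and Tamir [8].

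## 4. The Optimal Bases of the Linear Programming Relaxation

This section is not needed for the distance formula. It shows that Theorem 3 of [7] follows from the same calculation.

The relaxation assigns a real number $x_v\ge0$ to each step $v$, subject to $\sum_vx_vv=p$. It minimizes $us+wt$, where $s$ and $t$ now denote the sums of the $x_v$ over the axial and the diagonal steps, respectively. Let $c_j$ be the diagonal step whose first $j$ coordinates are $1$ and whose other coordinates are $-1$. Put

$$B_r=\{2e_1,\dots,2e_r\}\cup\{c_{r+1},\dots,c_m\},\qquad r=0,1,\dots,m.$$

This is the set denoted by $B(m-r)$ in [7]. The *basic solution* of a basis is the expansion of $p$ in that basis, with $x_v=0$ for all other steps. Parity plays no role in the relaxation, so in this section $q$ and $\sigma$ are defined as in (4), but with $p_{m+1}=0$.

**Lemma 1.** *Each $B_r$ is a basis of $\mathbb R^m$. If $p\in\mathbb R^m$ satisfies (1), then the basic solution of $B_r$ is non-negative and has $s=\sigma$ and $t=q$.*

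**Proof.** For $r=m$, the expansion is $p=\sum_{i=1}^m\frac{p_i}{2}(2e_i)$. For $r<m$, every $p\in\mathbb R^m$ satisfies

$$p=\sum_{i=1}^r\frac{p_i-q}{2}\,(2e_i)+\sum_{j=r+1}^{m-1}\frac{p_j-p_{j+1}}{2}\,c_j+\frac{q+p_m}{2}\,c_m. \tag{7}$$

Indeed, the coefficients of the diagonal steps add up to $q$. For $i\le r$, the $i$-th coordinate of the right-hand side is therefore $(p_i-q)+q=p_i$. For $i>r$, the steps with $-1$ in position $i$ are the $c_j$ with $r<j<i$. Their coefficients add up to $(q-p_i)/2$, so the coordinate is $q-(q-p_i)=p_i$.

Thus, the $m$ vectors of $B_r$ span $\mathbb R^m$. The other claims are read off from the coefficients. $\square$

**Theorem 2.** *If $p\in\mathbb R^m$ satisfies (1) and $r$ satisfies (3), then the basic solution of $B_r$ is optimal for the relaxation. In particular, for all positive weights, one of $B_0,\dots,B_m$ is an optimal basis for every such $p$.*

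**Proof.** By Lemma 1, the basic solution is feasible and has value $u\sigma+wq$. Every feasible solution satisfies (5), as is seen by adding the first $j$ coordinates of $\sum_vx_vv=p$. It also satisfies $t\ge0=p_{m+1}$. These are the only properties of $s$ and $t$ used for the lower bound in the proof of Theorem 1. Hence, $us+wt\ge u\sigma+wq$. $\square$

If $p\in\mathbb B^m$ satisfies (1) and $r<m$ satisfies (3), then the coefficients in (7) are non-negative integers, and (7) lists the steps of a minimal path.

## 5. Conclusions

The chamfer distance of the generalized BCC grid with two positive weights follows from an explicit path and the counting inequality (5). Treating the parity of the target as an additional term of its coordinate sequence merges the three formulae of [7] into (4). As a result, the case that was handled by a Gomory cut needs no separate calculation. The same inequality proves the optimality of the bases of [7] for the relaxation. The computer filtering of bases and the study of the Hilbert basis in [7] are separate from these theorems and are not treated here.
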